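# A Short Convergence Proof for Double-Loop Policy Gradient in Continuous-Time Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Veeravalli, Bossens and Nitanda (2026) analyse double-loop policy gradient for continuous-time robust Markov decision processes under gradient dominance and convergent transition kernels. Their main result is linear convergence with exact gradients and an $\tilde{\mathcal O}(1/\varepsilon)$ last-iterate sample complexity, from which they derive an $\tilde{\mathcal O}(1/\varepsilon^2)$ bound for the average regret. We give a short proof. The regret splits exactly into two gaps, and one lemma bounds both, with or without gradient noise. The lemma uses a potential that contracts in proportion to the current Polyak–Łojasiewicz coefficient, even when some coefficients vanish. The argument gives an explicit rate and closes a gap in the original derivation. A further short step, which closes a second gap, gives the average regret bound.

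## 1 Introduction

A robust Markov decision process (RMDP) judges a policy by its cost under the least favourable dynamics in an uncertainty set. Double-loop policy gradient methods follow each policy update with an approximate search for those dynamics. Veeravalli, Bossens and Nitanda (2026), abbreviated VBN below, carry this approach over to continuous time. Their main convergence result is stated for exact gradients in their Theorem 10 and for sampled gradients in their Theorem 11. Their Theorem 12 extends it to the average regret.

Two features complicate the analysis. The objective seen by the policy changes whenever the adversary moves. Also, the Polyak–Łojasiewicz (PL) coefficients are positive only on average, so there may be long stretches without contraction. VBN track the optimal value of each successive objective, unroll the resulting recursion, analyse the adversary separately, and import a lemma to return to the robust objective.

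We make the following contributions:

- **One lemma for both loops.** We measure the policy against the fixed robust optimum and put the drift of the objective into a potential. There is then no moving optimum and no convolution sum to estimate. Our Lemma 1 takes over the role of Lemmas 5, 6, 8 and 9 and Theorems 8 and 9 of VBN.
- **The last-iterate results with explicit constants** (Theorems 1 and 2). Variable step sizes, vanishing PL coefficients and inexact inner solutions are all retained. The only result we import is Hoeffding's inequality for vectors, which is needed only for sampling.
- **The average regret bound** (Theorem 3). This requires showing that sampling errors do not accumulate over long runs.

## 2 Related work

### 2.1 Robust policy gradient

VBN build on the double-loop scheme with shrinking inner tolerances of Wang et al. (2024). From that work they also take the observation that the optimal cost under any one model is at most the robust optimum. We use the same observation. Kitamura et al. (2026) show that gradient dominance for each fixed model need not pass to the robust objective, so some further hypothesis is necessary. In VBN that hypothesis is the convergence of the transition kernels.

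Two steps in the derivation of VBN do not follow as written. In the proof of their Theorem 8, the accumulated drift is bounded by $2K/(1-\rho)$ in one line and acquires a factor $e^{-C_1K}$ in the next. In the proof of their Theorem 12, a bound with noise term $\mathcal O(K/n)$ is applied with $K=\Theta(1/\varepsilon)$ and $n=\tilde{\mathcal O}(1/\varepsilon)$, where that term is no longer $\mathcal O(\varepsilon)$. Our proofs use neither step.

### 2.2 Gradient methods under the PL condition

The one-step contraction under the PL condition is due to Polyak (1963), and Karimi et al. (2016) treat proximal steps. The comparison inequality (5) below is an inexact form of the usual proximal-gradient inequality (Beck and Teboulle, 2009). Schmidt et al. (2011) show for strongly convex problems that geometrically decreasing errors preserve a linear rate. Absorbing future perturbations into a potential is also an old device, found for instance in Robbins and Siegmund (1971).

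The closest general result is Theorem 3.1 of Kim et al. (2021), on time-varying PL objectives with noisy gradients. It assumes a fixed positive PL coefficient, tracks the moving optimum and unrolls the recursion. For minimax problems, Nouiehed et al. (2019) study multi-step descent-ascent under a one-sided PL condition, and Yang et al. (2020) use a potential function under a two-sided one. These analyses also assume uniform coefficients. What we add is a choice of benchmark and potential that handles coefficients bounded only on average.

## 3 Preliminaries

### 3.1 General notations

Norms and projections are Euclidean. Let $\mathcal C$ be closed and convex. A function $F$ is $L$-smooth on $\mathcal C$ if its gradient is $L$-Lipschitz, which implies

$$|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\le \tfrac L2\|y-x\|^2 . \tag{1}$$

The projected gradient mapping is $h=h_\eta(F,x):=\eta^{-1}\big(x-\mathrm{proj}_{\mathcal C}(x-\eta\nabla F(x))\big)$. The projection inequality $\langle z-\mathrm{proj}_{\mathcal C}z,\;x-\mathrm{proj}_{\mathcal C}z\rangle\le0$, taken at $z=x-\eta\nabla F(x)$, reads

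$$\langle\nabla F(x),h\rangle\ge\|h\|^2 . \tag{2}$$

We say that $F$ has PL coefficient $\mu$ at step size $\eta$ if

$$\tfrac12\|h_\eta(F,x)\|^2\ge\mu\,\big(F(x)-\inf\nolimits_{\mathcal C}F\big)\qquad\text{for all }x\in\mathcal C. \tag{3}$$

This is the modified PL condition of VBN. It is the ordinary PL condition when the projection is inactive.

### 3.2 Continuous-time RMDP formalism

A policy parameter $\theta\in\Theta$ determines the control $u_t$, and an adversary parameter $\xi\in\Xi$ determines the dynamics $\dot X_t=f_\xi(t,X_t,u_t)$. The total cost, the robust objective and the robust optimum are

$$J(\theta,\xi)=\mathbf E\Big[\int_0^T r(t,X_t,u_t)\,dt+R(X_T)\Big],\qquad \Phi(\theta)=\sup_{\xi\in\Xi}J(\theta,\xi),\qquad \Phi^*=\inf_{\theta\in\Theta}\Phi(\theta),$$

with non-negative costs $r$ and $R$. We use only the properties of $J$ listed in Section 3.3, so the proofs apply equally to discretised and stochastic dynamics.

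**Algorithm 1 (Double-loop robust policy gradient; Algorithm 2 of VBN).** Start from $(\theta_0,\xi_0)$. For $k=0,\dots,K-1$:

1. Set $\theta_{k+1}=\mathrm{proj}_\Theta\big(\theta_k-\eta_k(\nabla_\theta J(\theta_k,\xi_k)+e_k)\big)$.
2. Set $\xi=\xi_k$. While $\Phi(\theta_{k+1})-J(\theta_{k+1},\xi)>\epsilon_{k+1}$, update $\xi\leftarrow\mathrm{proj}_\Xi\big(\xi+\eta'(\nabla_\xi J(\theta_{k+1},\xi)+e')\big)$. Call the result $\xi_{k+1}$.

The inner step size $\eta'$ and gradient error $e'$ may change at every update. In the oracle-based setting all errors are zero. VBN do not project the policy step, which corresponds to the case where gradient steps stay in $\Theta$ (see also Remark 1).

### 3.3 General assumptions

**Assumption 1 (Regularity).** The sets $\Theta$ and $\Xi$ are closed and convex. The cost $J$ is $L$-smooth in $\theta$ and $L'$-smooth in $\xi$. The step sizes satisfy $0<\eta_k\le1/L$ and $0<\eta'\le1/L'$. There is a constant $D>0$ with $\Phi(\theta)-J(\theta,\xi)\le D$ for all $\theta,\xi$.

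**Assumption 2 (PL coefficients positive on average).** At policy step $k$, the function $J(\cdot,\xi_k)$ satisfies (3) with step size $\eta_k$ and coefficient $\mu_k$. For some $C_1>0$, the products $a_k=\eta_k\mu_k\in[0,1]$ satisfy
$$\sum_{k<N}a_k\ge C_1N\qquad\text{for all }N\le K.$$
The same holds along each inner loop for $-J(\theta_{k+1},\cdot)$, with a constant $C_1'>0$.

**Assumption 3 (Convergent transition kernels).** For some $V\ge0$ and $\rho\in(0,1)$,
$$\sup_\theta|J(\theta,\xi_k)-J(\theta,\xi_{k-1})|\le V\rho^k .$$

**Assumption 4 (Sampling).** In the sample-based setting, each gradient estimate averages $n$ trajectory gradients. Given the past, these are independent, unbiased and within distance $\sigma$ of their mean.

These are the hypotheses of VBN, with three tacit conventions made explicit.

- Their adversary analysis relies on the properties of Euclidean projection onto a convex set. Appendix A.2 shows that the inner loop can cycle otherwise.
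- The bound $D$ follows from their assumption of Lipschitz costs on a compact invariant set.
- The range $a_k\in[0,1]$ is a normalisation. A negative coefficient can be replaced by zero. An exact step lowers the objective by at least $a_k$ times the optimality gap, as shown below, so $a_k>1$ is possible only for a constant objective. For such an objective the coefficient is arbitrary, and we take $a_k\le1$.

In particular $C_1\le1$. We write

$$c=\frac{(1-\rho)\,C_1}{2}\in(0,C_1),\qquad C_3=J(\theta_0,\xi_0)-\inf_\theta J(\theta,\xi_0)+\frac{2V}{1-\rho}.$$

Here $c$ plays the role of $c_{\rm pol}$ in VBN. The constant $C_3$ is theirs, with $V$ in place of their unspecified factor $\exp(C_2)$.

## 4 Regret analysis

### 4.1 Double-loop analysis

**Regret analysis of the iterates.** The following lemma serves both players.

**Lemma 1 (Descent under geometric drift).** *Let $F_0,F_1,\dots$ be $L$-smooth on a closed convex set $\mathcal C$, with $\inf F_k\le0$ and $F_{k+1}\le F_k+V\rho^k$. Let*
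$$x_{k+1}=\mathrm{proj}_{\mathcal C}\big(x_k-\eta_k(\nabla F_k(x_k)+e_k)\big),\qquad 0<\eta_k\le1/L .$$
*Suppose that $F_k$ has PL coefficient $\mu_k$ at step size $\eta_k$, with $a_k=\eta_k\mu_k\in[0,1]$. Then, for $\gamma=(1-\rho)/2$,*

$$F_N(x_N)\le\exp\Big(-\gamma\sum_{k<N}a_k\Big)\Big(\max\{F_0(x_0),0\}+\frac V\gamma\Big)+\frac1{2L}\sum_{k<N}\|e_k\|^2 . \tag{4}$$

*If $V=0$, the bound also holds with $\gamma=1$.*

**Proof.** *One step.* Put $q(y)=\langle\nabla F_k(x_k),y-x_k\rangle+\frac1{2\eta_k}\|y-x_k\|^2$. The point $x_{k+1}$ minimises the $\eta_k^{-1}$-strongly convex function $q+\langle e_k,\cdot\rangle$ over $\mathcal C$. Together with (1), this gives for every $y\in\mathcal C$

$$\begin{aligned}F_k(x_{k+1})-F_k(x_k)\le q(x_{k+1})&\le q(y)+\langle e_k,y-x_{k+1}\rangle-\tfrac{1}{2\eta_k}\|y-x_{k+1}\|^2\\&\le q(y)+\tfrac{\eta_k}2\|e_k\|^2 .\end{aligned}\tag{5}$$

Take $y=x_k-\eta_kh$ with $h=h_{\eta_k}(F_k,x_k)$. By (2), (3) and $\inf F_k\le0$,
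$$q(y)\le-\tfrac{\eta_k}2\|h\|^2\le-a_k\big(F_k(x_k)-\inf F_k\big)\le-a_kF_k(x_k).$$

*The potential.* Let $g_k=\max\{F_k(x_k),0\}$ and $b_k=V\rho^k/\gamma$. The choice of $\gamma$ gives $V\rho^k+b_{k+1}=(1-\gamma)b_k$. Since $\gamma a_k\le\min\{a_k,\gamma\}$,

$$g_{k+1}+b_{k+1}\le(1-a_k)g_k+(1-\gamma)b_k+\frac{\|e_k\|^2}{2L}\le e^{-\gamma a_k}(g_k+b_k)+\frac{\|e_k\|^2}{2L}.$$

Induction gives (4). $\square$

The robust regret is exactly the sum of two gaps:

$$\Phi(\theta_k)-\Phi^*=\big[J(\theta_k,\xi_k)-\Phi^*\big]+\big[\Phi(\theta_k)-J(\theta_k,\xi_k)\big]. \tag{6}$$

For the first gap, apply Lemma 1 to $F_k:=J(\cdot,\xi_k)-\Phi^*$, a notation we keep from now on. We have $\inf F_k\le0$ because $J(\cdot,\xi_k)\le\Phi$. The second gap is at most $\epsilon_k$ by the stopping rule. Hence, for $1\le k\le K$,

$$\Phi(\theta_k)-\Phi^*\le C_3e^{-ck}+\epsilon_k+\frac1{2L}\sum_{j<k}\|e_j\|^2 . \tag{7}$$

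To see when an inner loop stops, apply Lemma 1 to the fixed function $\Phi(\theta_k)-J(\theta_k,\cdot)$, with $V=0$ and $\gamma=1$. The inner iterate $\xi^t$ after $t$ steps satisfies

$$\Phi(\theta_k)-J(\theta_k,\xi^t)\le De^{-C_1't}+\frac1{2L'}\sum_{j<t}\|e_j'\|^2 . \tag{8}$$

**Oracle-based regret analysis.** Setting the errors to zero gives the linear rate.

**Theorem 1 (Oracle-based last-iterate regret; Theorem 10 of VBN).** *Under Assumptions 1–3, with exact gradients and tolerances $0<\epsilon_k\le e^{-c}\epsilon_{k-1}$,*
$$\Phi(\theta_K)-\Phi^*\le e^{-cK}(C_3+\epsilon_0).$$
*Thus $K=\lceil c^{-1}\log(1/\varepsilon)\rceil$ iterations give an $\mathcal O(\varepsilon)$-optimal policy. They use $\mathcal O(\log^2(1/\varepsilon))$ gradient evaluations whenever $\log(1/\epsilon_K)=\mathcal O(\log(1/\varepsilon))$, and in particular for $\epsilon_k=\epsilon_0e^{-ck}$.*

**Proof.** The regret bound is (7). By (8), each of the $K$ inner loops stops once $t\ge\log(D/\epsilon_K)/C_1'$. $\square$

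The proviso on $\epsilon_K$ excludes needlessly small tolerances. VBN use it too, in the proof of their Theorem 9.

**Sample-based regret analysis.** It remains to control the error sums in (7) and (8). Fix $\varepsilon,\delta\in(0,1)$, put $\ell=\min\{L,L'\}$, and set

$$M=\Big\lceil\max\Big\{\frac{\log(1/\varepsilon)}c,\frac{\log(2D/\varepsilon)}{C_1'}\Big\}\Big\rceil,\qquad n=\Big\lceil\frac{4\sigma^2}{\ell\,\varepsilon}\Big(2M+\log\frac{2K}\delta\Big)\Big\rceil. \tag{9}$$

Divide the policy steps into consecutive *blocks* of length $M$, and count the first $M$ steps of each inner loop as a further block. Steps that are not executed have error zero.

**Lemma 2 (Number of trajectories).** *Let $\mathcal E$ be the event that the squared error norms in every block sum to at most $\ell\varepsilon$. Under Assumption 4, $\mathbb P(\mathcal E)\ge1-\delta$.*

This is a routine concentration bound, proved in Appendix A.1. With sampled gradients, Assumptions 2 and 3 are conditions on the realised run, with deterministic constants.

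**Theorem 2 (Sample-based last-iterate regret; Theorem 11 of VBN).** *Let Assumptions 1–4 hold, choose $n$ by (9), and let $\varepsilon\le\epsilon_k\le\epsilon_0e^{-ck}+\varepsilon$ for $k\ge1$. On $\mathcal E$, every inner loop stops within $M$ steps, and*

$$\Phi(\theta_k)-\Phi^*\le e^{-ck}(C_3+\epsilon_0)+\big(1+\tfrac12\lceil k/M\rceil\big)\varepsilon,\qquad 1\le k\le K. \tag{10}$$

*Thus $K=M=\mathcal O(\log(1/\varepsilon))$ iterations give an $\mathcal O(\varepsilon)$-optimal policy with probability at least $1-\delta$. They use $\mathcal O(\log^2(1/\varepsilon))$ gradient evaluations of $n=\mathcal O\big(\varepsilon^{-1}\log\frac1{\varepsilon\delta}\big)$ trajectories each, so the sample complexity is $\tilde{\mathcal O}(1/\varepsilon)$.*

**Proof.** At $t=M$, the right side of (8) is at most $\varepsilon/2+\varepsilon/2\le\epsilon_k$. There are therefore at most $K(M+1)$ gradient evaluations. The sum in (7) meets $\lceil k/M\rceil$ blocks, which gives (10). $\square$

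This completes the proof of the main result.

**Remark 1.** Lemma 1 uses the PL inequality only at $x_k$, smoothness only between $x_k$ and $x_{k+1}$, and the drift bound only at $x_{k+1}$. Theorems 1 and 2 therefore also cover any unprojected policy run that stays in $\Theta$, under the ordinary PL condition. One minimises $q+\langle e_k,\cdot\rangle$ over the whole space and takes $h=\nabla F_k(\theta_k)$.

### 4.2 A sample-based analysis for the average regret

The noise term in (10) grows with $k$, since Assumption 2 permits long stretches with $\mu_k=0$. However, the late objectives are uniformly close to each other, so one of them with a good PL coefficient controls them all.

**Theorem 3 (Average regret; Theorem 12 of VBN).** *Under the conditions of Theorem 2, on $\mathcal E$,*

$$\Phi(\theta_k)-\Phi^*\le e^{-ck}(C_3+\epsilon_0)+\mathcal O(\varepsilon),\qquad 1\le k\le K, \tag{11}$$

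*with an implied constant independent of $k$ and $K$. For $K=\lceil1/\varepsilon\rceil$, the average regret $\frac1K\sum_{k=1}^K(\Phi(\theta_k)-\Phi^*)$ is $\mathcal O(\varepsilon)$, and the run uses $\tilde{\mathcal O}(1/\varepsilon^2)$ trajectories.*

**Proof.** *A reference objective.* Let $m<K$ be the last index with $a_m\ge C_1/2$. It exists because $a_0\ge C_1$. Assumption 2 gives $C_1K\le m+1+C_1K/2$, so $K\le2(m+1)/C_1$. If $m<M$, then $K\le 2M/C_1$ and (10) already implies (11).

Suppose $m\ge M$, and put $\omega_k=\sup_\theta|F_k(\theta)-F_m(\theta)|$. Assumption 3 gives $\omega_k\le V\rho^{\min\{k,m\}}/(1-\rho)$. Since $\rho^{1/2}\le e^{-c}$,

$$\sum_{k=M}^K\omega_k=\mathcal O\big(\rho^M+(m+1)\rho^m\big)=\mathcal O(\rho^{M/2})=\mathcal O(\varepsilon).$$

*Stability.* Let $M\le k<K$. By (1), $F_k(\theta_k)+q(y)\le F_k(y)+\|y-\theta_k\|^2/\eta_k$. Insert this in (5), use $\|e_k\|^2\le L\varepsilon$, and replace $F_k$ by $F_m$ on both sides:

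$$F_m(\theta_{k+1})\le F_m(y)+\frac{\|y-\theta_k\|^2}{\eta_k}+\frac{L\eta_k\varepsilon}2+2\omega_k\qquad\text{for all }y\in\Theta.$$

Choose $y=\theta_k-sh$, where $h=h_{\eta_m}(F_m,\theta_k)$ and $s=L\eta_k\eta_m/4$. As $s\le\frac14\min\{\eta_k,\eta_m\}$, convexity gives $y\in\Theta$, and (1)–(3) give

$$F_m(y)+\frac{s^2}{\eta_k}\|h\|^2\le F_m(\theta_k)-s\big(1-\tfrac18-\tfrac14\big)\|h\|^2\le(1-s\mu_m)F_m(\theta_k).$$

Moreover, $s\mu_m=L\eta_ka_m/4$ lies between $L\eta_kC_1/8$ and $1$. Therefore

$$F_m(\theta_{k+1})\le(1-s\mu_m)F_m(\theta_k)+s\mu_m\frac{4\varepsilon}{C_1}+2\omega_k\le\max\Big\{F_m(\theta_k),\frac{4\varepsilon}{C_1}\Big\}+2\omega_k .$$

By (10), $F_m(\theta_M)\le\Phi(\theta_M)-\Phi^*=\mathcal O(\varepsilon)$. Hence $F_m(\theta_k)\le\mathcal O(\varepsilon)$ for $M\le k\le K$. For these $k$, the identity (6) bounds the regret by $F_m(\theta_k)+\omega_k+\epsilon_k\le\mathcal O(\varepsilon)$. For $k<M$, use (10). This proves (11).

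Averaging (11) gives $(C_3+\epsilon_0)/(cK)+\mathcal O(\varepsilon)$. The number of trajectories is at most $K(M+1)n$. $\square$

**Remark 2.** The abstract of VBN and the proof of their Theorem 12 give $\tilde{\mathcal O}(1/\varepsilon^2)$ trajectories, while the statement of that theorem says $\tilde{\mathcal O}(1/\varepsilon)$. The smaller count is attained by stopping after $M$ iterations and keeping $\theta_k=\theta_M$ for $M<k\le\lceil1/\varepsilon\rceil$. By Theorem 2, this sequence also has average regret $\mathcal O(\varepsilon)$.

## 5 Limitations

As in VBN, gradient dominance and convergence of the kernels are hypotheses, and we do not verify them for particular control problems. The stopping test in Algorithm 1 requires the value $\Phi(\theta_k)$, although by (8) it can be replaced with a fixed number of inner steps. The gradient formulas and the mean-field analysis of VBN are separate results that we do not consider.

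## 6 Conclusion

Once the policy is measured against the robust optimum, both loops are instances of one descent lemma. Adding the drift to the potential makes it contract by a factor $e^{-\gamma a_k}$ at each step, so an average bound on the PL coefficients gives the linear rate directly. The last-iterate sample complexity follows by bounding the gradient errors in the same two inequalities, and the average regret bound follows by comparison with one late objective.

## A Supporting results

### A.1 Proof of Lemma 2

We use the Euclidean case of Theorem 3.5 of Pinelis (1994). If $Y_1,\dots,Y_n$ are independent, centred random vectors with $\|Y_i\|\le\sigma$, then for all $s\ge0$,
$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^nY_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{ns^2}{2\sigma^2}\Big).$$

For a gradient error $e$, put $Z=n\|e\|^2/(4\sigma^2)$. Given the past, $\mathbb P(Z\ge z)\le2\exp(-2z)$, so
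$$\mathbf E[\exp Z]\le1+\int_0^\infty2\exp(-z)\,dz=3 .$$
Successive conditioning gives $\mathbf E[\exp\sum Z]\le3^M\le\exp(2M)$ for the sum over any block. By Markov's inequality, this sum exceeds $2M+\log(2K/\delta)$ with probability at most $\delta/(2K)$. There are at most $2K$ blocks, so a union bound and the choice of $n$ in (9) finish the proof. $\square$

### A.2 Examples concerning the assumptions

These examples are not used in the proofs. Each can be realised as a continuous-time problem with state $X_t=t(\theta,\xi)$, horizon $1$ and terminal cost $J$, after adding a constant to make $J$ non-negative.

**Example 1 (The rate must depend on $\rho$).** Let $\Theta=\Xi=[-1,1]$ and $J=\frac12\theta^2-\theta\xi-\frac1{2\rho}\xi^2$. With step sizes $\eta_k=1$ and $\eta'=\rho$, each step is an exact best response, and $C_1=C_1'=1$. Start from $(1,-\rho)$ with tolerances $\epsilon_k\le\rho^{2k}$. Then $\theta_k=(-\rho)^k$ and $\xi_k=(-\rho)^{k+1}$, so Assumption 3 holds. The regret is $\frac{1+\rho}2\rho^{2k}$, so no exponent above $2\log(1/\rho)$ is possible. Hence $c_{\rm pol}$ cannot be an arbitrary number in $(0,C_1)$, and the factor $1-\rho$ in $c$ has the right order as $\rho\to1$.

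**Example 2 (Non-convex uncertainty set).** Let $\Xi=\{-1,1,5\}$. Let $J(\xi)=-\xi^2/2$ for $\xi\le1$ and $J(\xi)=\xi^2/2-2\xi+1$ for $\xi\ge1$, which is $1$-smooth. An ascent step of size $1$ takes both $\pm1$ to $0$. If ties in the projection are broken away from the current point, then (3) holds for $-J$ with $\mu=1/2$. Yet the iterates alternate between $\pm1$, with gap $4$.

**Example 3 (Non-Euclidean projection).** Let $\Xi=\{s\mathbf 1:|s|\le1\}\subset\mathbb R^{16}$ and $J(\xi)=-\frac12\xi^{\mathsf T}H\xi$, where $H$ is the reflection exchanging $\mathbf 1$ and $(4,0,\dots,0)$. Then $J$ is $1$-smooth and $J(s\mathbf 1)=-2s^2$. An ascent step of size $1$ takes $s\mathbf 1$ to $(-3s,s,\dots,s)$, whose $\ell_\infty$ projection onto $\Xi$ is $-s\mathbf 1$. The analogue of (3) holds for $-J$ with $\mu=1$, but the gap never decreases.
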